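\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\begin{document}

\title{Impartial Selection with Ex Post Additive Guarantees:\\
Constant for One Nomination, Logarithmic for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An impartial mechanism chooses a member of a group from the nominations cast within the group, and gives no member control over their own probability of being chosen. We ask how close such a mechanism can be certain to come to the largest number of nominations when each of $n$ individuals casts at most $k$ of them. For $2\leq k\leq n-1$, we show that every impartial mechanism has an instance where someone receives $\Omega(k\log(2n/k))$ nominations and yet, with positive probability, no nominated individual is chosen. In particular, two nominations per individual rule out a constant additive guarantee for deterministic mechanisms. Earlier lower bounds for fixed $k$ were constant. We also give randomized mechanisms whose additive guarantee holds ex post, that is, with probability one. The guarantee is $O(k\log n)$ for every $k$ and $147$ for $k=1$. The best ex post guarantee of a randomized mechanism is thus $\Theta(1)$ for $k=1$, and $\Theta(k\log n)$ for $2\leq k\leq n^{1-\varepsilon}$ and fixed $\varepsilon>0$. We do not obtain deterministic mechanisms that match these bounds.
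\end{abstract}

\section{Introduction}

Prizes and offices are often awarded by the very people who compete for them, and the number of names on a ballot is often limited. The members of the Professional Footballers' Association, for example, have chosen their player of the year by naming two colleagues each~\cite{CCP}. A contender in such a vote may do better by withholding support from a rival. Holzman and Moulin~\cite{HM} and Alon et al.~\cite{AFPT} proposed to remove this incentive by requiring \emph{impartiality}. Nominations are viewed as the edges of a directed graph, and the probability of selecting a vertex may not depend on the edges that leave it.

No impartial mechanism always selects a vertex of maximum indegree. Caragiannis et al.~\cite{CCP} suggested measuring the shortfall additively, as the difference between the maximum indegree and the indegree of the selected vertex. Cembrano, Fischer, Hannon, and Klimm~\cite{CFHK} studied how this quantity depends on the number $n$ of vertices and the maximum outdegree $k$. Their deterministic twin threshold mechanism has a guarantee of $O(\sqrt{kn})$. They also proved lower bounds of $k$ and, for $k=1$ and $n\geq10$, of $3$. This settles the approval setting, where $k=n-1$. For every fixed $k$, including the plurality setting $k=1$, it leaves a gap between a constant and $\sqrt n$. It was thus not known whether a limit on the size of ballots can keep the cost of impartiality bounded as the group grows.

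The lower bounds of Cembrano et al.\ are proved in a relaxation that is natural in its own right. The mechanism may randomize, but \emph{every} outcome that has positive probability must meet the guarantee. We call such a guarantee \emph{ex post}. Unlike a guarantee in expectation, it ensures that a candidate who leads by a large enough margin is certain to win. For deterministic mechanisms it is the usual additive guarantee.

\subsection{Our Contribution}

We prove that for $k\geq2$ the cost of impartiality grows with $n$. With $h=\lfloor k/2\rfloor$, no impartial mechanism, deterministic or randomized, has an ex post guarantee below
\[
 h\bigl(\lfloor\log_2(n/h)\rfloor+1\bigr)-1
\]
(Theorem~\ref{thm:lower}). For two nominations this is $\lfloor\log_2n\rfloor$. To our knowledge it is the first lower bound for general deterministic mechanisms that is unbounded for fixed $k$. It follows from an axiomatic statement: a mechanism cannot even promise to select a vertex of positive indegree whenever the maximum indegree reaches this value. The proof runs a knockout tournament on signed combinations of graphs.

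We then give an impartial randomized mechanism with an ex post guarantee of $O(k\log n)$ (Theorem~\ref{thm:upper}). This matches the lower bound up to a constant factor when $2\leq k\leq n^{1-\varepsilon}$ for fixed $\varepsilon>0$. For plurality we give a second mechanism, with an ex post guarantee of $147$ for all $n$ (Theorem~\ref{thm:plurality}). The best earlier ex post guarantee we know of is the bound of $O(\sqrt{kn})$. Both mechanisms start from an identity that turns any selection rule into an impartial one, at the price of negative probabilities. Noise makes the negative part small, and transfers between pairs of vertices remove it.

Together the results separate one nomination from two. They also show that the relaxation used by Cembrano et al.\ cannot yield more than a constant lower bound for plurality, or more than $O(k\log n)$ in general. Our mechanisms do randomize, and we make no claim about their running time. We do not improve the upper bound for deterministic mechanisms.

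\subsection{Related Work}

Most work on randomized impartial selection concerns the expected indegree of the selected vertex. Fischer and Klimm~\cite{FK} obtained the optimal multiplicative guarantee of $2$, and Bousquet et al.~\cite{BNV} a guarantee that tends to $1$ as the maximum indegree grows. Caragiannis et al.~\cite{CCP} obtained additive guarantees in expectation of $O(\sqrt n)$ for plurality and $O(n^{2/3}\ln^{1/3}n)$ for approval. Another line of work allows several vertices to be selected. Extending a result of Tamura and Ohseto~\cite{TO}, Cembrano, Fischer, and Klimm~\cite{CFK} select every vertex that is ranked first once its own edges are deleted, which gives at most $k+1$ vertices within one of the maximum. Their rule corresponds to the first term of our identity.

The idea of refuting a mechanism by a signed sum over graphs comes from Cembrano et al.~\cite{CFHK}. Their graphs are indexed by ordered partitions and have unbounded outdegree. Ordered partitions also index the chromatic subdivision of a simplex used in distributed computing~\cite{HS}, and this connection guided our construction of graphs with small outdegree. Our identity is an instance of the Hopf trace formula~\cite{Mun}. The averaging argument in Lemma~\ref{lem:closed} is the one used to analyze greedy emptying in the cup game~\cite{DS}, and our use of Laplace noise is borrowed from differential privacy~\cite{DMNS}.

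\section{Preliminaries}

Let $n\geq2$ and $N=[n]=\{1,\dots,n\}$. For $k\in[n-1]$, let $\calG_n(k)$ be the set of directed graphs $G=(N,E)$ without loops in which all outdegrees are at most $k$. We write $\delta^-(v,G)$ for the indegree of $v$ and $\Delta(G)$ for the maximum indegree. For $T\subseteq N$, the graph $G-T$ arises from $G$ by deleting the \emph{outgoing edges} of the vertices in $T$; the vertices themselves stay. We abbreviate $G-\{v\}$ to $G-v$, and write $\chi$ for the indicator of a proposition.

A \emph{mechanism} $f$ on $\calG_n(k)$ assigns to each graph $G$ probabilities $f_v(G)\geq0$ with $\sum_{v}f_v(G)\leq1$. It is \emph{deterministic} if these are all $0$ or $1$, and \emph{impartial} if $f_v(G)=f_v(G')$ whenever $G-v=G'-v$. It is \emph{ex post $\alpha$-additive} if, for every $G$,
\[
 f_v(G)=0\ \text{ whenever }\delta^-(v,G)<\Delta(G)-\alpha,
 \qquad
 \sum_vf_v(G)=1\ \text{ whenever }\Delta(G)>\alpha.
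\]
Selecting nobody thus counts as selecting a vertex of indegree zero, as in~\cite{CFHK}. The mechanisms we construct always select.

A \emph{signed mechanism} $\sigma$ assigns to each graph real numbers $\sigma_v(G)$ that sum to $1$, such that $\sigma_v(G)$ depends only on $G-v$. A signed mechanism without negative values is an impartial mechanism. A \emph{payment} from $u$ to $v\neq u$ is an amount that depends only on $u$, $v$, and $G-\{u,v\}$, and that is subtracted from $\sigma_u(G)$ and added to $\sigma_v(G)$. Payments turn signed mechanisms into signed mechanisms.

\section{Signed Deletion of Nominations}\label{sec:upper}

Let $\ell\colon\calG_n(k)\to N$ be any rule, for example one that picks a vertex of maximum indegree. A natural way to make $\ell$ impartial is to select $v$ if $\ell(G-v)=v$. This may select several vertices, or none. We will see that the count can be corrected exactly by continuing to delete edges and counting the resulting sequences with signs. For a suitable random rule, this leads to the following result.

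\begin{theorem}\label{thm:upper}
For every $n\geq2$ and $k\in[n-1]$, there exists an impartial randomized mechanism on $\calG_n(k)$ that is ex post $O(k\log n)$-additive.
\end{theorem}

Fix $\ell$ and $G$. For a sequence $w=(w_0,\dots,w_s)$ of distinct vertices, where $s\geq0$, let $T_j=\{w_0,\dots,w_j\}$, and call $u_j=\ell(G-T_j)$ the $j$th \emph{leader}. We call $w$ \emph{closed} if $(u_0,\dots,u_s)$ is a permutation of $(w_0,\dots,w_s)$. The \emph{sign} of a closed sequence is $(-1)^s$ times the sign of this permutation. Let $\sigma^\ell_v(G)$ be the sum of the signs of all closed sequences with $w_0=v$.

\begin{lemma}\label{lem:hopf}
For every rule $\ell$, $\sigma^\ell$ is a signed mechanism.
\end{lemma}

\begin{proof}
If $w_0=v$ then every $T_j$ contains $v$, so $\sigma_v^\ell(G)$ depends only on $G-v$. To compute the sum over $v$ we use the Hopf trace formula~\cite[\S22]{Mun}. It states that for a chain map from the rational chain complex of a finite simplicial complex to itself, the alternating sum of the traces on the chain groups equals the alternating sum of the traces on homology.

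Consider the full simplex on $N$. The vertices of its barycentric subdivision are the nonempty sets $T\subseteq N$, and $T\mapsto\ell(G-T)$ is a simplicial map from the subdivision back to the simplex. Compose the subdivision chain map with the chain map this induces. A face $S$ of dimension $s$ is subdivided into one simplex $[T_0,\dots,T_s]$ for each ordering $w$ of $S$. This simplex is oriented like $[w_0,\dots,w_s]$ and is mapped to $[u_0,\dots,u_s]$. It therefore contributes to the trace exactly if $w$ is closed, and then contributes the sign of the permutation. The alternating sum of traces is thus $\sum_v\sigma_v^\ell(G)$. The simplex has homology only in dimension zero, where the map is the identity on a one-dimensional space, so the sum is $1$.
\end{proof}

We apply the lemma to a rule that rounds indegrees and adds noise. Let $K=64k$. For each vertex $u$, independently draw $\varphi_u$ uniformly from $\{0,\dots,k-1\}$ and $\xi_u$ from the density $e^{-|z|/K}/(2K)$. Let $r_u(x)$ be the least integer that is at least $x$ and congruent to $\varphi_u$ modulo $k$. Let $\ell(H)$ be the vertex with the largest \emph{score}
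\[
 y_u(H)=r_u(\delta^-(u,H))+\xi_u .
\]
With probability one no two of the $\xi_u$ differ by an integer, so we may assume there are no ties.

A closed sequence can be long. But each deletion must produce a new leader, and this limits how far the leading score can fall.

\begin{lemma}\label{lem:closed}
Let $(w_0,\dots,w_s)$ be closed for $G=(N,E)$, with leaders $u_0,\dots,u_s$, and let $m_j=y_{u_j}(G-T_j)$. Then
\begin{enumerate}
\item $m_0>m_1>\dots>m_s$;
\item $(w_{j+1},u_j)\in E$ and $\varphi_{u_j}\equiv\delta^-(u_j,G-T_j)-1\pmod k$ for all $j<s$;
\item $\sum_{j<i}(m_j-m_i)\leq2ki$ for all $i\leq s$; and
\item $m_s\geq m_0-2k(1+\ln n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deletions do not increase scores, and $u_{j+1}\neq u_j$. Hence $m_{j+1}\leq y_{u_{j+1}}(G-T_j)<m_j$, which is~(i). For the same reason the score of $u_j$ must drop when the edges of $w_{j+1}$ are deleted. Since $r_u(x-1)<r_u(x)$ only if $x-1\equiv\varphi_u$, this gives~(ii). For $j<i$ we have $m_i\geq y_{u_j}(G-T_i)$, so
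\[
 m_j-m_i\leq\delta^-(u_j,G-T_0)-\delta^-(u_j,G-T_i)+k-1 .
\]
The leaders are distinct and $w_1,\dots,w_i$ have at most $ki$ outgoing edges, so summing over $j$ gives~(iii).

Part~(iv) is trivial for $s=0$. For $i\geq1$ let $M_i$ be the average of $m_0,\dots,m_{i-1}$. By~(iii), $m_i\geq M_i-2k$ and thus $M_{i+1}\geq M_i-2k/(i+1)$. As $M_1=m_0$, we obtain $m_s\geq M_s-2k\geq m_0-2k\sum_{i=1}^s1/i$.
\end{proof}

The next lemma, which we prove in Appendix~\ref{app:noise}, shows that sequences with a single element outweigh all others.

\begin{lemma}\label{lem:noise}
Let $G\in\calG_n(k)$ and $v\in N$, and let $\pi_v$ be the probability that $v$ maximizes $\delta^-(u,G)+\xi_u$ over $u\in N$. The sequence $(v)$ is closed with probability at least $3\pi_v/4$. The expected number of longer closed sequences that start with $v$ is at most $\pi_v/4$. If $\delta^-(v,G)\geq\Delta(G)-3$, then $\pi_v\geq9/(10n)$.
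\end{lemma}

For an ex post guarantee we must bound the noise. This creates small negative values, which we cover by payments.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A=K\ln(5n^3)$ and $\eta=1/(5n^2)$. Let $\Omega$ be the event that $|\xi_u|\leq A$ for all $u$, so that $\Pr[\Omega]\geq1-ne^{-A/K}=1-\eta$. By Lemma~\ref{lem:hopf}, $\sigma=\mathbb{E}[\sigma^\ell\mid\Omega]$ is a signed mechanism. Fix $G$ and write $\Delta=\Delta(G)$.

Suppose that $\Omega$ occurs and some closed sequence starts with $v$. Then $m_0\geq\Delta-1-A$. Since $v$ is one of the leaders, $m_s\leq\delta^-(v,G)+k-1+A$. Lemma~\ref{lem:closed}(iv) thus shows that
\begin{equation}\label{eq:support}
 \sigma_v(G)\neq0\quad\text{implies}\quad\delta^-(v,G)\geq\Delta-\beta,
 \qquad\text{where }\beta=2A+k+2k(1+\ln n).
\end{equation}
By Lemma~\ref{lem:noise}, $\Pr[\Omega]\,\sigma_v(G)\geq3\pi_v/4-\eta-\pi_v/4$, and hence $\sigma_v(G)\geq\pi_v/2-2\eta$. Every vertex therefore has $\sigma_v(G)\geq-2\eta$. Since $9/(20n)>2\eta n$, a vertex of indegree at least $\Delta-3$ has $\sigma_v(G)>2\eta(n-1)$.

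Now let $u$ pay $2\eta$ to $v\neq u$ whenever $H=G-\{u,v\}$ satisfies
\[
 \delta^-(u,H)\geq\Delta(H)-1\qquad\text{and}\qquad\delta^-(v,H)\geq\Delta(H)-\beta-1 .
\]
Note that $\Delta-2\leq\Delta(H)\leq\Delta$. A vertex that pays has indegree at least $\Delta-3$ in $G$ and can afford all of its payments. A vertex with $\sigma_v(G)<0$ pays nothing, and by~\eqref{eq:support} it is paid by any vertex of indegree $\Delta$. The resulting signed mechanism thus has no negative values. It is positive only on vertices of indegree at least $\Delta-\beta-3$, and $\beta+3=O(k\log n)$.
\end{proof}

\section{A Constant Guarantee for Plurality}\label{sec:plurality}

The logarithm in Theorem~\ref{thm:upper} has two sources. The first is the fall of the leading score along a closed sequence. It disappears when $k=1$, because each deletion after the first removes only an edge to the current leader. The second is the range of the noise, which made the negative values small enough to be covered by equal payments to all $n$ vertices. With a more careful choice of payments, noise of constant range suffices.

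\begin{theorem}\label{thm:plurality}
For every $n\geq2$, there exists an impartial randomized mechanism on $\calG_n(1)$ that is ex post $147$-additive.
\end{theorem}

Order the vertices of a graph $H$ by decreasing indegree, breaking ties in favor of greater index, and let $\kappa(v,H)\in[n]$ be the rank of $v$. Let $\nu_j(H)\geq1$ be the number of vertices with indegree at least $\Delta(H)-j$. If $|T|\leq2$, passing from $G$ to $G-T$ lowers each indegree by at most $2$, so
\begin{equation}\label{eq:nu}
 \nu_{j-2}(G)\leq\nu_j(G-T)\leq\nu_{j+2}(G)\qquad\text{for }j\geq2 .
\end{equation}
Let $\theta=9/10$. In Appendix~\ref{app:plurality} we apply Lemma~\ref{lem:hopf} to a rule with bounded noise and obtain the following.

\begin{lemma}\label{lem:plurality}
There exists a signed mechanism $\sigma$ on $\calG_n(1)$ such that for all $G$ and $v$, with $\Delta=\Delta(G)$ and $\nu_j=\nu_j(G)$,
\begin{enumerate}
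\item $\sigma_v(G)=0$ if $\delta^-(v,G)<\Delta-143$;
\item $\sigma_v(G)\geq0$ if $\nu_{143}\leq2$; and
\item $\sigma_v(G)\geq2^{-8\nu_6}\chi\bigl(\delta^-(v,G)\geq\Delta-5\bigr)-2^{-14\nu_{14}-1}\theta^{\kappa(v,G-v)}$.
\end{enumerate}
\end{lemma}

The negative values decay geometrically in the rank, so a vertex near the top can afford to cover them. The difficulty is the vertex it nominates. That vertex may owe its rank to this very nomination, on which a payment between the two may not depend. We therefore route this payment through a third vertex.

\begin{proof}[Proof of Theorem~\ref{thm:plurality}]
We add two kinds of payments to the signed mechanism of Lemma~\ref{lem:plurality}. For $u\neq v$, let $H=G-\{u,v\}$.
\begin{enumerate}[label=(\alph*)]
\item Vertex $u$ pays $2^{-12\nu_8(H)}\theta^{\kappa(v,H)}$ to $v$ if $\delta^-(u,H)\geq\Delta(H)-3$ and $\delta^-(v,H)\geq\Delta(H)-145$.
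\item Vertex $u$ pays $2^{-14\nu_{12}(H)}$ to $v$ if $\kappa(u,H)\leq3$, both $u$ and $v$ have indegree at least $\Delta(H)-144$ in $H$, and $H$ has an edge $(r,v)$ with $\delta^-(r,H)\geq\Delta(H)-2$.
\end{enumerate}
Fix $G=(N,E)$ and write $\Delta=\Delta(G)$ and $\nu_j=\nu_j(G)$. The resulting signed mechanism vanishes on vertices of indegree below $\Delta-147$. The following three claims, in which we use~\eqref{eq:nu} throughout, show that it has no negative values.

\begin{claim}\label{cl:a}
Only vertices of indegree at least $\Delta-5$ make payments of kind~(a). For every vertex $u$ of indegree at least $\Delta-5$, these payments total less than $\sigma_u(G)$.
\end{claim}

The first statement holds because $\Delta(H)\geq\Delta-2$. Deleting the edge of $v$ lowers the indegree of at most one vertex, which is not $v$, so $\kappa(v,G-\{u,v\})\geq\kappa(v,G-u)-1$. The payments of $u$ thus total at most $2^{-12\nu_6}\sum_{i\geq0}\theta^i=10\cdot2^{-12\nu_6}$. By Lemma~\ref{lem:plurality}(iii), $\sigma_u(G)\geq2^{-8\nu_6}-2^{-12\nu_6}\geq15\cdot2^{-12\nu_6}$.

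\begin{claim}\label{cl:b}
The payments of kind~(b) made by a vertex total at most half of what it receives.
\end{claim}

Every recipient of such a payment is nominated by a vertex of indegree at least $\Delta-4$. There are thus at most $\nu_4\leq\nu_{10}$ recipients, and the payments of a vertex $u$ total at most $\nu_{10}2^{-14\nu_{10}}\leq2^{-12\nu_{10}}/4$. Suppose that $u$ makes such a payment to $v$, and let $H$ and $r$ be as in~(b). Then $r\notin\{u,v\}$. The graph $H'=G-\{r,u\}$ arises from $H$ by deleting $(r,v)$ and restoring the edge of $v$, if any. This lowers neither the indegree of $u$ nor that of $r$, and it raises at most one indegree by one. Hence
\[
 \kappa(u,H')\leq4,\qquad\delta^-(r,H')\geq\Delta(H')-3,\qquad\delta^-(u,H')\geq\Delta(H')-145 .
\]
So $r$ makes a payment of kind~(a) to $u$, of at least $2^{-12\nu_{10}}\theta^4\geq2^{-12\nu_{10}}/2$.

\begin{claim}\label{cl:c}
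If $\sigma_v(G)<0$, then $|\sigma_v(G)|$ is at most half of what $v$ receives.
\end{claim}

By Lemma~\ref{lem:plurality} we have $\delta^-(v,G)\geq\Delta-143$, $\nu_{143}\geq3$, and $2|\sigma_v(G)|\leq2^{-14\nu_{14}}\theta^{\kappa(v,G-v)}$. Let $r$ have indegree $\Delta$; by Claim~\ref{cl:a}, $r\neq v$. If $(r,v)\notin E$, then $\kappa(v,G-\{r,v\})\leq\kappa(v,G-v)$, and $r$ makes a payment of kind~(a) to $v$ of at least $2^{-12\nu_{10}}\theta^{\kappa(v,G-v)}$. If $(r,v)\in E$, let $u$ be the vertex of $N\setminus\{r,v\}$ that is ranked first in $G-v$. As $\nu_{143}\geq3$, its indegree in $G-v$ is at least $\Delta-144$. In $H=G-\{u,v\}$, vertex $u$ has rank at most $3$, both $u$ and $v$ have indegree at least $\Delta-144$, and $r$ has indegree at least $\Delta-2$. So $u$ makes a payment of kind~(b) to $v$, of at least $2^{-14\nu_{14}}$. The claim follows in both cases.

A vertex with $\sigma_v(G)\geq0$ is left with a nonnegative value by Claims~\ref{cl:a} and~\ref{cl:b}. A vertex with $\sigma_v(G)<0$ makes no payments of kind~(a), and is left with a nonnegative value by Claims~\ref{cl:b} and~\ref{cl:c}.
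\end{proof}

\section{An Impossibility Result for Two or More Nominations}\label{sec:lower}

We now show that Theorem~\ref{thm:plurality} has no analogue once a second nomination is allowed. The argument is independent of the previous two sections.

\begin{theorem}\label{thm:lower}
Let $2\leq k\leq n-1$, $h=\lfloor k/2\rfloor$, and $L=\lfloor\log_2(n/h)\rfloor$. Let $f$ be an impartial mechanism on $\calG_n(k)$, deterministic or randomized. Then there exists $G\in\calG_n(k)$ with
\[
 \Delta(G)\geq h(L+1)-1\qquad\text{and}\qquad\sum_{v:\,\delta^-(v,G)\geq1}f_v(G)<1 .
\]
In particular, if $f$ is ex post $\alpha$-additive, then $\alpha\geq h(L+1)-1\geq\frac k6\log_2(2n/k)$.
\end{theorem}

We will construct a signed combination of graphs whose coefficients sum to $1$, such that every graph has a vertex of large indegree. When the outgoing edges of a vertex $v$ are deleted, all graphs in which $v$ is nominated will cancel. The combination is built in steps, and it is convenient to distinguish nominations that may still change from those that are final.

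A \emph{state} on a set $W\subseteq N$ of voters declares each voter either \emph{active}, with a \emph{label} in $N$, or \emph{retired}, with a \emph{ballot} of at most $k$ elements of $N$. A label is \emph{live} if some active voter has it. The graph $G(s)\in\calG_n(k)$ of a state $s$ has an edge from each active voter to its label and from each retired voter to each element of its ballot, with loops omitted. We consider formal real linear combinations of states on $W$. For $v\in W$, let $\rho_v$ be the linear map that restricts each state to $W\setminus\{v\}$. Note that $G(\rho_vs)=G(s)-v$.

Let $X\subseteq N$ with $2\leq|X|\leq k$, and let $x_0=\min X$. For $R\subseteq X$, let $s_R$ arise from $s$ by the following simultaneous changes. Voters with a label in $R\setminus\{x_0\}$ take the label $x_0$. If $x_0\in R$, the voters that have label $x_0$ in $s$ retire with ballot $X$. Define a linear map $D_X$ by
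\[
 D_Xs=\begin{cases}
 \displaystyle\sum_{\emptyset\neq R\subseteq X}(-1)^{|R|-1}s_R&\text{if all labels in $X$ are live in $s$,}\\[2ex]
 s&\text{otherwise.}
 \end{cases}
\]
We think of $D_X$ as a match among the labels in $X$. In the first case no new label becomes live, and in each term $s_R$ some label of $X$ ceases to be live. This label is $x_0$ if $R=\{x_0\}$, and any element of $R\setminus\{x_0\}$ otherwise.

\begin{lemma}\label{lem:commute}
The map $D_X$ preserves the sum of coefficients, and $\rho_vD_X=D_X\rho_v$ for every voter $v$.
\end{lemma}

\begin{proof}
The first statement holds because $\sum_{\emptyset\neq R\subseteq X}(-1)^{|R|-1}=1$. For the second, consider a state $s$. If some label in $X$ is not live in $s$, both sides map $s$ to $\rho_vs$. If all labels in $X$ are live in $\rho_vs$, they agree because $\rho_v(s_R)=(\rho_vs)_R$. In the remaining case, all labels in $X$ are live in $s$ and $v$ is the only voter with some label $x\in X$. For $R\subseteq X\setminus\{x\}$, the states $s_R$ and $s_{R\cup\{x\}}$ then differ only at $v$. Hence $\sum_{R\subseteq X}(-1)^{|R|}\rho_v(s_R)=0$. As $s_\emptyset=s$, this means that $\rho_vD_Xs=\rho_vs=D_X\rho_vs$.
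\end{proof}

We arrange the matches in a tournament. Let $W=[h2^L]$. For $i\in\{0,\dots,L\}$, partition $W$ into consecutive \emph{blocks of level $i$}, each of size $h2^i$. A \emph{$j$-round} on a block $B$ applies $D_X$ for all $j$-element subsets $X$ of $B$, in a fixed order. For $i=1,\dots,L$ in turn and each block of level $i$, we play $j$-rounds for $j=2h,2h-1,\dots,h+1$. We finish with $j$-rounds on $W$ for $j=h,h-1,\dots,2$; there are none of these if $h=1$. Let $D$ be the composition of all these maps, and let $s^0$ be the state on $W$ in which each voter $w$ is active with label $w$.

\begin{lemma}\label{lem:peak}
Every state $s$ with a nonzero coefficient in $Ds^0$ satisfies $\Delta(G(s))\geq h(L+1)-1$.
\end{lemma}

\begin{proof}
Such a state is reached from $s^0$ by choosing one term at each application of a map $D_X$. We follow one sequence of choices. For a block $B$ and a live label $x\in B$, define the \emph{strength} of $x$ in $B$ as the number of active voters in $B$ plus the number of retired voters in $B$ whose ballot contains $x$. We claim that once level $i$ has been played, every block $B$ of level $i$ has the following properties:
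\begin{enumerate}
\item the active voters in $B$ have labels in $B$;
\item at most $h$ labels in $B$ are live;
\item at least $h$ voters in $B$ are active; and
\item every live label in $B$ has strength at least $h(i+1)$ in $B$.
\end{enumerate}
This is clear for $i=0$. A block $B$ of level $i\geq1$ is the union of two blocks of level $i-1$. Before its rounds are played it satisfies~(i) and~(iii) and has at most $2h$ live labels. It also satisfies~(iv), since each live label has strength at least $hi$ in its own half and the other half has at least $h$ active voters. By~(i), rounds on different blocks of level $i$ do not interact.

Consider a $j$-round on $B$ that begins with at most $j$ live labels in $B$. If there are fewer than $j$, nothing changes. Otherwise exactly one map $D_X$ changes the state, namely the one where $X$ is the set of all live labels in $B$, and at most $j-1$ of them remain live. A voter that retires has all of them on its ballot, so the labels that remain live keep their strength. The voters whose labels were in $X\setminus\{\min X\}$ remain active, and there are at least $j-1$ of them. Property~(i) is also preserved. Applying this for $j=2h,\dots,h+1$ proves the claim.

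The same argument applies to the final rounds on $W$. At the end exactly one label $x$ is live, and its strength is at least $h(L+1)$. All active voters now have label $x$. Every voter counted in the strength, except possibly $x$ itself, thus has an edge to $x$ in $G(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $Ds^0=\sum_sc_ss$. By Lemma~\ref{lem:commute}, $\sum_sc_s=1$. For $v\in N$ and any state $s$, let
\[
 g_v(s)=f_v(G(s))\,\chi\bigl(\delta^-(v,G(s))\geq1\bigr),
\]
and extend $g_v$ linearly. Let $v\in W$. By impartiality $g_v(s)=g_v(\rho_vs)$, so Lemma~\ref{lem:commute} gives
\[
 g_v(Ds^0)=g_v(\rho_vDs^0)=g_v(D\rho_vs^0).
\]
In $\rho_vs^0$, vertex $v$ occurs neither as a label nor on a ballot. The maps $D_X$ only ever assign labels, and ballots of labels, that are currently live. So $v$ occurs in no term of $D\rho_vs^0$, and $g_v(Ds^0)=0$. For the same reason $g_v(Ds^0)=0$ when $v\notin W$. Summing over $v$ yields
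\[
 \sum_sc_s\sum_{v\in N}g_v(s)=0\neq1=\sum_sc_s .
\]
Hence some state $s$ with $c_s\neq0$ has $\sum_vg_v(s)\neq1$, and thus $\sum_vg_v(s)<1$. By Lemma~\ref{lem:peak}, $G=G(s)$ is as required.

If $f$ is ex post $\alpha$-additive and $\alpha<\Delta(G)$, then $f$ selects a vertex of positive indegree in $G$ with probability one, which is not the case. So $\alpha\geq h(L+1)-1\geq hL$. The last inequality of the theorem follows from $h\geq k/3$ and, as $n/h\geq2$, from $L\geq\frac12\log_2(n/h)\geq\frac12\log_2(2n/k)$.
\end{proof}

The logarithmic growth does not rely on abstentions or incomplete ballots. Let $k\geq2$ and $n\geq2k+2$, and let $f$ be impartial and ex post $\alpha$-additive on the graphs where all outdegrees are exactly $k$. Let $m=\lfloor n/2\rfloor$, and extend each graph in $\calG_m(k)$ by vertices $d_1,\dots,d_{n-m}$, indexed cyclically. Each $d_i$ nominates $d_{i+1},\dots,d_{i+k}$, and each $i\in[m]$ fills its ballot with $d_i,d_{i+1},\dots$ as needed. The new vertices have indegree at most $2k$, and the probabilities that $f$ assigns to $[m]$ form an impartial mechanism on $\calG_m(k)$. Theorem~\ref{thm:lower} then gives $\alpha\geq h(\lfloor\log_2(m/h)\rfloor+1)-1-2k$.

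\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $x\in\RR^n$ be the vector of indegrees of $G=(N,E)$. The density of $\xi$ is proportional to $e^{-\|z\|_1/K}$. For every measurable $B\subseteq\RR^n$ and all $c,c'\in\RR^n$ we therefore have
\begin{equation}\label{eq:shift}
 \Pr[c+\xi\in B]\leq e^{\|c-c'\|_1/K}\Pr[c'+\xi\in B].
\end{equation}
The sequence $(v)$ is closed whenever $x_v-k+\xi_v>x_u+\xi_u$ for all $u\neq v$. By~\eqref{eq:shift} this has probability at least $e^{-1/64}\pi_v\geq3\pi_v/4$. If $x_v\geq\Delta(G)-3$, then after $x_v$ is raised by $3$, vertex $v$ is the maximizer whenever its noise is the largest. So $\pi_v\geq e^{-3/64}/n\geq9/(10n)$.

Now fix $s\geq1$. For a sequence $u=(u_0,\dots,u_s)$ of distinct vertices that contains $v$, let $S$ be its set of elements and
\[
 B(u)=\Bigl\{z\in\RR^n:\ z_{u_0}>\dots>z_{u_s},\quad z_{u_s}>z_{t}\text{ for all }t\notin S,\quad\sum_{j<s}(z_{u_j}-z_{u_s})\leq2ks\Bigr\}.
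\]
These sets are disjoint, and we denote their union by $B$.

By Lemma~\ref{lem:closed}(ii), a closed sequence that starts with $v$ and has leaders $u$ is an ordering $w$ of $S$ with $w_0=v$ and $(w_{j+1},u_j)\in E$ for all $j<s$. Let $d_j$ be the number of edges from $S\setminus\{v\}$ to $u_j$. Then $\sum_{j<s}d_j\leq ks$, so there are at most $\prod_{j<s}d_j\leq k^s$ such orderings. Fix one of them. The congruences in Lemma~\ref{lem:closed}(ii) prescribe $\varphi_{u_0},\dots,\varphi_{u_{s-1}}$ and hold with probability $k^{-s}$. Given $\varphi$, define $c\in\RR^n$ by
\[
 c_{u_j}=r_{u_j}(\delta^-(u_j,G-T_j))\quad\text{for }j\leq s,
 \qquad
 c_t=\delta^-(t,G-S)\quad\text{for }t\notin S.
\]
If $w$ has leaders $u$, then $c+\xi\in B(u)$ by Lemma~\ref{lem:closed}(i) and~(iii) and because $u_s$ has the largest score in $G-S$. At most $k(s+1)$ edges are deleted and $s+1$ coordinates are rounded, so $\|c-x\|_1\leq2k(s+1)\leq4ks$. We apply~\eqref{eq:shift} and sum over $w$ and $u$. The expected number of closed sequences $(v,w_1,\dots,w_s)$ is then at most $e^{s/16}\Pr[x+\xi\in B]$.

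To bound this probability, define $\Psi\colon B\to\RR^n$ as follows. For $z\in B(u)$, first replace each $z_{u_j}$ by $z_{u_s}+16(z_{u_j}-z_{u_s})$, and then add $32ks$ to coordinate $v$. The first step preserves the order of the coordinates, which determines $u$, so $\Psi$ is injective. On each $B(u)$ it is affine with determinant $16^s$. It moves points by at most $62ks\leq Ks$ in the $\ell_1$-norm, so it lowers the density of $x+\xi$ by a factor of at most $e^s$. Finally, coordinate $v$ of $\Psi(z)$ is a largest coordinate. A change of variables gives
\[
 \pi_v\geq16^se^{-s}\Pr[x+\xi\in B].
\]
The expected number of closed sequences $(v,w_1,\dots,w_s)$ is thus at most $(e^{17/16}/16)^s\pi_v\leq5^{-s}\pi_v$. Summing over $s\geq1$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:plurality}}\label{app:plurality}

For each vertex $u$, mark each integer independently with probability $1/3$. Let $\psi_u(x)$ be the largest integer $j\leq x$ that is marked for $u$ or equal to $x-141$. This is nondecreasing in $x$. Let $\ell(H)$ be the vertex $u$ that maximizes $(\psi_u(\delta^-(u,H)),u)$ in the lexicographic order $\succ$. By Lemma~\ref{lem:hopf}, $\sigma=\mathbb{E}[\sigma^\ell]$ is a signed mechanism. Fix $G\in\calG_n(1)$ and $v\in N$, let $H=G-v$, and write
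\[
 Y_u=(\psi_u(\delta^-(u,H)),u),\qquad Y_u^-=(\psi_u(\delta^-(u,H)-1),u).
\]

\paragraph{Closed sequences.}
Consider a closed sequence $w$ that starts with $v$. Let $S$ be its set of elements and $i=u_s$ its last leader. The leader can change only if it loses an incoming edge, so for $j<s$ the unique edge leaving $w_{j+1}$ goes to $u_j$. It follows that in $H$, the set $S$ induces a disjoint union of directed cycles and one directed path from $i$ to $v$, possibly of length zero. Moreover, the indegrees of $G-T_j$ are those of $H$ with $u_0,\dots,u_{j-1}$ lowered by one each. Hence $Y_{u_0}\succ\dots\succ Y_{u_s}$ and
\begin{equation}\label{eq:window}
 Y_u\succ Y_i\succ Y_u^-\quad\text{for }u\in S\setminus\{i\},
 \qquad
 Y_i\succ Y_u\quad\text{for }u\notin S.
\end{equation}
Conversely, let $S$ consist of a path from some $i$ to $v$ and some cycles of $H$, and suppose that~\eqref{eq:window} holds. Then exactly one closed sequence starts with $v$ and has elements $S$. Its leaders are the elements of $S$ in decreasing order of $Y_u$, and $w_{j+1}$ is the in-neighbor of $u_j$ in $S$.

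The permutation $w_j\mapsto u_j$ is the cyclic shift $w_j\mapsto w_{j+1}$, which has sign $(-1)^s$, followed by the permutation that moves along the edges of $H$ and sends $v$ to $i$. If the path has $d$ edges, the sequence therefore has sign $(-1)^d\prod_C(-1)^{|C|-1}$, where $C$ ranges over the cycles in $S$.

In each graph $G-T_j$, every vertex has lost at most two incoming edges. Every leader, and thus every element of $S$, therefore has indegree at least $\Delta-143$ in $G$. This proves~(i). If $\nu_{143}\leq2$, then $s\leq1$. A closed sequence $(v,w_1)$ has leaders $(v,w_1)$, so $Y_v$ and $Y_{w_1}$ are the largest and second largest of the $Y_u$. There is thus at most one such sequence, and if there is one then $(v)$ is closed as well. This proves~(ii).

\paragraph{A formula for $\sigma_v(G)$.}
Call a pair $(j,u)$ with an integer $j\leq\delta^-(u,H)$ a \emph{ticket} of $u$ at level $j$, and list all tickets as $\tau_1\succ\tau_2\succ\cdots$. Let $a(m)=(2/3)^m$ for $0\leq m\leq141$ and $a(m)=0$ for $m>141$. Let $b(0)=0$, and $b(m)=a(m-1)-a(m)$ for $m\geq1$.

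Fix a position $p$. Let $i$ be the owner of $\tau_p$, and let $m_u$ be the number of tickets of $u$ that precede $\tau_p$. Then $\Pr[Y_i=\tau_p]=b(m_i+1)$. For $u\neq i$ we have $\Pr[\tau_p\succ Y_u]=a(m_u)$ and $\Pr[Y_u\succ\tau_p\succ Y_u^-]=b(m_u)$. If $H$ has no path from $i$ to $v$, let $z_p=0$. Otherwise let $P$ be the set of vertices other than $i$ on this path, and
\[
 z_p=b(m_i+1)\prod_{u\in P}\bigl(-b(m_u)\bigr)\;
 \prod_C\Bigl(\prod_{u\in C}a(m_u)-\prod_{u\in C}\bigl(-b(m_u)\bigr)\Bigr)\;
 \prod_{u\in U}a(m_u).
\]
Here $C$ ranges over all cycles of $H$, which are disjoint from each other and from the path, and $U$ is the set of remaining vertices. Expanding the product over $C$ amounts to choosing the cycles that belong to $S$. By~\eqref{eq:window} and independence, $\sigma_v(G)=\sum_pz_p$.

Let $p_1<p_2$ be the positions of the first two tickets of $v$. Since $b(0)=0$, we have $z_p=0$ for $p<p_1$. Let $M$ be the first position whose ticket is the $142$nd of its owner. This ticket has level $\Delta(H)-141$. We split the sum at $M$.

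\paragraph{Positions before $M$.}
Let $Q_p=(2/3)^{p-1}\prod_C(1-(-1/2)^{|C|})$, where $C$ ranges over the cycles of $H$ all of whose vertices own a ticket preceding $\tau_p$. Each factor of the product lies in $[3/4,9/8]$, and at most one is added in passing from $p$ to $p+1$. So $Q_{p+1}/Q_p\in[1/2,3/4]$, and the ratio is $2/3$ if the owner of $\tau_p$ is not on a cycle.

Let $p<M$. As $b(m)=a(m)/2$ for $1\leq m\leq141$, either $z_p=0$ or
\[
 z_p=(-1/2)^{|P|}\,Q_p/3=(-1/2)^{|P|}(Q_p-Q_{p+1}).
\]
If $v$ owns $\tau_p$, then $z_p=Q_p/3$. The negative terms have $p>p_1$, so their absolute values sum to at most $Q_{p_1+1}/2=Q_{p_1}/3$. If there are any, they are covered by $z_{p_1}$. Hence $\sum_{p<M}z_p\geq0$, and if $p_2<M$ then $\sum_{p<M}z_p\geq Q_{p_2}/3\geq2^{-p_2-1}$.

If $\delta^-(v,G)\geq\Delta-5$, the second ticket of $v$ has level at least $\Delta-6$. Then $p_2<M$ and $p_2\leq7\nu_6$. We conclude that
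\begin{equation}\label{eq:early}
 \sum_{p<M}z_p\geq2^{-8\nu_6}\chi\bigl(\delta^-(v,G)\geq\Delta-5\bigr).
\end{equation}

\paragraph{Positions from $M$ on.}
Let $\gamma=4/5$. For all $m\geq1$ we have $a(m)\leq\frac56\gamma^m$ and $b(m)\leq\frac12\gamma^m$. This includes $m=142$, where $b(m)=\frac32(5/6)^{m}\gamma^{m}$. Since $(5/6)^2+(1/2)^2<1$, the factor of a cycle $C$ in $z_p$ has absolute value at most $\prod_{u\in C}\gamma^{m_u}$. This also holds if some $m_u$ is zero, because the product of the $b(m_u)$ then vanishes. As $\sum_um_u=p-1$, we obtain $|z_p|\leq\gamma^p$. Using $\gamma\leq\theta^2$,
\[
 \sum_{p\geq M}|z_p|\leq5\gamma^{\max\{M,p_1\}}\leq5\theta^{M+p_1}.
\]
Clearly $p_1\geq\kappa(v,H)$. A vertex of indegree at least $\Delta-14$ in $G$ owns a ticket at each of the $126$ levels from $\Delta(H)-15$ to $\Delta(H)-140$, so $M\geq126\nu_{14}$. Since $\theta^7<1/2$,
\[
 \sum_{p\geq M}|z_p|\leq5\cdot2^{-18\nu_{14}}\theta^{\kappa(v,H)}\leq2^{-14\nu_{14}-1}\theta^{\kappa(v,H)}.
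\]
Together with~\eqref{eq:early}, this proves~(iii).\qed

\end{document}
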